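# The Optimal Value Functions of Well-Posed Linear Programs in Reflexive and Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper determines which functions occur as the optimal value of an LP whose data depend affinely on finitely many parameters and keep away from primal and dual infeasibility. The setting is that of Renegar [13]: the variables lie in a reflexive space, and the orderings come from arbitrary closed convex cones. Renegar proved that the optimal value is then locally Lipschitz. We ask what else is true of it.

If the spaces and cones may be chosen freely, there is an exact answer on compact parameter sets. The functions that occur are the lexicographically smooth functions of Nesterov [12]. In Hilbert space the class is smaller, and it is described by a commutator inequality for nonnegative matrices. Without reflexivity, every Lipschitz function occurs.

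The proofs rest on a correspondence between such LP's and one-sided bounds for the increments of a function. Most of the work goes into constructing a bound whose iterated limits can be interchanged.

Some notation is needed to state the results.

Let $X,Y$ be real normed spaces, ordered by closed convex cones $C_X,C_Y$. An instance $d=(A,b,c^*)\in\mathcal L(X,Y)\times Y\times X^*$ stands for the LP

$$\sup\{c^*x:\ Ax\le b,\ x\ge0\},$$

whose optimal value is $val(d)$. Its dual is $\inf\{y^*b:\ y^*A\ge c^*,\ y^*\ge0\}$. Instances are normed by $\|d\|:=\max\{\|A\|,\|b\|,\|c^*\|\}$. As in [13], $Pri\emptyset$ and $Dual\emptyset$ are the sets of primal infeasible and dual infeasible instances. We call $d$ *well-posed* if

$$dist(d,Pri\emptyset)>0\quad\text{and}\quad dist(d,Dual\emptyset)>0.$$

A *family* consists of spaces and cones as above, together with an affine map $t\mapsto d(t)$ from $\mathbf R^k$ to the instances. It *represents* a function $f$ on a set $T\subseteq\mathbf R^k$ if, for every $t\in T$, the instance $d(t)$ is well-posed and $val(d(t))=f(t)$.

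Write $f'(a;z):=\lim_{\tau\downarrow0}(f(a+\tau z)-f(a))/\tau$. A function $f$ on an open set $\Omega\subseteq\mathbf R^k$ is *lexicographically smooth* if it is locally Lipschitz and, for all $a\in\Omega$ and $p_1,p_2,\ldots\in\mathbf R^k$, the functions

$$f^{(0)}:=f'(a;\cdot),\qquad f^{(i)}:=(f^{(i-1)})'(p_i;\cdot)$$

all exist.

**Theorem 1.1** *Assume $\Omega\subseteq\mathbf R^k$ is open and $f:\Omega\to\mathbf R$.*

(1) *The function $f$ is lexicographically smooth if and only if, on each compact $T\subset\Omega$, it is represented by a family with $X$ reflexive.*

(2) *On a compact $T\subset\Omega$, the function $f$ is represented by a family with $X$ a Hilbert space if and only if there is a constant $C$ such that*

$$\Big\|\big((f(t^i)-f(t^j))M_{ij}\big)\Big\|\le C\max_{1\le l\le k}\Big\|\big((t^i_l-t^j_l)M_{ij}\big)\Big\|\tag{1.1}$$

*for all $n$, all $t^1,\dots,t^n\in T$ and all $n\times n$ matrices $M$ with nonnegative entries. The norms are spectral norms.*

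(3) *If $f$ is locally Lipschitz then, on each compact $T\subset\Omega$, it is represented by a family with $X$ a Banach space.*

*Whenever a representation is asserted, it can be chosen so that $Y$ is of the same kind as $X$, $C_Y=\{0\}$, and only $A$ depends on $t$.*

Nesterov introduced his class because it supports an exact chain rule, and it has since become a basis for nonsmooth automatic differentiation [9]. By (1), that calculus applies to the optimal value under the hypotheses of [13] alone. The converse, which is the main result, shows that those hypotheses imply no further local regularity on finite-dimensional slices of the data. The cone $C_X$ in the converse depends on $f$, and nothing is claimed for a prescribed cone.

For $k=1$, inequality (1.1) without the sign restriction on $M$ describes the operator Lipschitz functions [1]. Section 6 shows that the restriction enlarges the class, and that the classes in (1), (2) and (3) are all different.

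Directional differentiability of the optimal value is classical; see Mills [11], Gol'shtein [7], and Bonnans and Shapiro [2]. The necessity half of (1) iterates their saddle point argument. Assertion (3) is a form of the max-min representation of Lipschitz functions used by Evans [5], and is included for contrast. Derval et al. [4] review what is known about matrix perturbations of finite LP's. Lehrer, Solan and Solan [10] answered a question like ours for Markov decision processes. I know of no earlier characterization in the setting of (1) or (2).

Throughout, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product, and $x_+:=\max\{x,0\}$.

## 2 Kernels

In this section the question is restated without reference to cones.

A *kernel* for $f$ on $T$ is a bounded map $K:T\times T\to\mathbf R^k$ such that

$$f(t)-f(s)\le\langle K(t,s),t-s\rangle\qquad(s,t\in T).\tag{2.1}$$

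It *factors through* a Banach space $E$ if $K(t,s)=B_sv_t$ for bounded families $v_t\in E$ and $B_s\in\mathcal L(E,\mathbf R^k)$. A function with a kernel is Lipschitz.

**Proposition 2.1** *Assume $T$ is compact and $f$ is represented on $T$ by a family with $X$ reflexive. Then $f$ has a kernel on $T$ that factors through $X\times\mathbf R$.*

**Proof.** We use the following facts about a well-posed instance $d$ with $X$ reflexive ([13], Theorem 1.1 and Propositions 3.3 and 3.5). There is no duality gap, and the primal optimum is attained. The norm of any optimal solution, and the upper limit of the norms along any dual minimizing sequence, are bounded in terms of $\|d\|$ and the reciprocals of the two distances. A weak* cluster point of such a sequence is dual optimal.

The two distances are bounded away from zero on $T$. So we can choose bounded families $x_t$ and $y_t^*$ of primal and dual optimal solutions for $d(t)=(A_t,b_t,c_t^*)$. Put $L_t(x,y^*):=c_t^*x+y^*(b_t-A_tx)$. Feasibility gives

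$$f(t)\le L_t(x_t,y_s^*),\qquad L_s(x_t,y_s^*)\le f(s).$$

Hence (2.1) holds when $K(t,s)$ is the gradient of the affine function $\tau\mapsto L_\tau(x_t,y_s^*)$. For fixed $s$, this gradient is a linear function of $v_t:=(x_t,1)$, with norm bounded uniformly in $s$. □

**Proposition 2.2** *Assume $T$ is compact and $f$ has a kernel on $T$ that factors through $E$. Then $f$ is represented on $T$ by a family in which $X=\mathbf R^2\times E\times E^k$, $Y=\mathbf R\times E^k$, $C_Y=\{0\}$, and only $A$ varies.*

**Proof.** Give all products the $\ell_2$ sum norm. Write $t\otimes v:=(t_1v,\dots,t_kv)$. Define $\beta_s\in(E^k)^*$ by $\beta_s(z):=\sum_l(B_sz_l)_l$, so that $\beta_s(t\otimes v)=\langle B_sv,t\rangle$. Fix $R>\sup_s\|\beta_s\|$.

Let $C_X$ be the closed convex cone generated by the vectors

$$\gamma_t:=(1,f(t),v_t,t\otimes v_t)\quad(t\in T),\qquad\kappa_z:=(0,-R\|z\|,0,z)\quad(z\in E^k).$$

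For $x=(\lambda,\phi,v,z)$ put

$$A_sx:=(\lambda,\ z-s\otimes v),\qquad b:=(1,0),\qquad c^*x:=\phi.$$

Fix $s\in T$. The point $\gamma_s$ is feasible and has objective value $f(s)$. For $y^*:=(f(s),\beta_s)$ we have

$$(y^*A_s-c^*)\gamma_t=f(s)+\langle K(t,s),t-s\rangle-f(t)\ge0,\qquad(y^*A_s-c^*)\kappa_z=\beta_s(z)+R\|z\|\ge0.$$

Thus $y^*$ is dual feasible with the same objective value, and $val(d(s))=f(s)$.

Now take $y_0^*:=(1+\max_Tf,\,0)$. The functional $y_0^*A_s-c^*$ is at least $1$ at each $\gamma_t$ and equals $R\|z\|$ at $\kappa_z$. So for some $\epsilon>0$ it is at least $\epsilon\|x\|$ at every generator $x$. Therefore $y_0^*$ is dual feasible for all instances near $d(s)$.

Finally, $S(\lambda,z):=\lambda\gamma_s+\kappa_z$ is a Lipschitz right inverse of $A_s$. If $(\tilde A,\tilde b)$ is near $(A_s,b)$, then $y\mapsto\tilde b-(\tilde A-A_s)S(y)$ is a contraction of $Y$, and its fixed point $y$ is near $b$. The first coordinate of $y$ is then positive, so $S(y)\in C_X$. Also $\tilde AS(y)=\tilde b$. Hence all instances near $d(s)$ are primal feasible. □

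## 3 Reflexive Spaces

We show that a kernel factoring through a reflexive space is available exactly for the lexicographically smooth functions. The shorter implication comes first.

**Proposition 3.1** *Assume $f$ has, on an open set, a kernel that factors through a reflexive space. Then $f$ is lexicographically smooth on that set.*

**Proof.** Fix a point $a$ of the set. Let $h^+(z)$ and $h^-(z)$ be the upper and lower limits of $(f(a+\tau z)-f(a))/\tau$ as $\tau\downarrow0$. For each $z$, choose a sequence $\tau\downarrow0$ that attains $h^+(z)$ and along which $v_{a+\tau z}$ has a weak limit $\hat v_z$. Choose another that attains $h^-(z)$ and along which $B_{a+\tau z}$ has a weak limit $\hat B_z$.

Apply (2.1) with $t=a+\tau z$ and $s=a+\tau'z'$, where $\tau$ runs through the first sequence for $z$ and $\tau'$ through the second sequence for $z'$. Letting $\tau'\to0$, dividing by $\tau$, and then letting $\tau\to0$ gives the first of the inequalities

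$$h^+(z)\le\langle\hat B_{z'}\hat v_z,z\rangle,\qquad\langle\hat B_{z'}\hat v_z,z'\rangle\le h^-(z').$$

The opposite order gives the second.

Taking $z'=z$ shows that $f'(a;\cdot)$ exists. Subtracting the two inequalities shows that $\hat B_{z'}\hat v_z$ is a kernel for $f'(a;\cdot)$ on $\mathbf R^k$. So the argument can be repeated indefinitely. □

**Proposition 3.2** *Assume $f$ is lexicographically smooth on $\Omega$ and $T\subset\Omega$ is compact. Then $f$ has a kernel on $T$ that factors through a reflexive space.*

The proof occupies the rest of the section. Its idea is as follows. Suppose $t$ and $s$ approach $a$ from directions $z$ and $\bar z$. The two iterated limits of $K(t,s)$ must be a single vector $\zeta$, with $\langle\zeta,z\rangle\ge f'(a;z)$ and $\langle\zeta,\bar z\rangle\le f'(a;\bar z)$. But $K(t,s)$ has to be defined without knowledge of $a$.

We recover $z$ by magnifying $f$ about $t$ until the vertex of $f'(a;\cdot)$ drifts off center, and we recover $\bar z$ from $s$ in the same way. If the two directions nearly agree, we magnify further and meet a derivative of $f'(a;\cdot)$. That derivative is linear along a larger subspace, which permits an induction. This use of tangent objects is borrowed from Federer's dimension reduction [6].

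**Double limits.** Fix a free ultrafilter on $\mathbf N$. Limits of sequences are taken along it, and "most $n$" refers to a set belonging to it. An *array* is a quantity indexed by pairs $(n,m)$. The indices are usually suppressed.

We call $\lim_n\lim_m$ *order 1* and $\lim_m\lim_n$ *order 2*. Each is the limit along an ultrafilter on pairs, so it exists in any compact space, including $[0,\infty]$. Unless an order is named, "eventually" refers to both orders, and "converges" means that the two limits agree. An array in a compact space that depends on only one index converges. So does a continuous function of convergent arrays.

We need two classical theorems.

- A bounded subset of $\ell_\infty(S)$ is relatively weakly compact if, for all sequences $x_n$ in the subset and $s_m$ in $S$, the ordinary iterated limits of $x_n(s_m)$ agree whenever both exist (Grothendieck [8]).
- A relatively weakly compact subset of a Banach space lies in the image of the unit ball of a reflexive space under a bounded operator (Davis, Figiel, Johnson and Pełczyński [3]).

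Applied to the functions $K(t,\cdot)\in\ell_\infty(T\times\{1,\dots,k\})$, they give the following criterion.

(F) *A bounded $K$ factors through a reflexive space if $K(t_n,s_m)$ converges for all sequences $t_n,s_m\in T$.*

**Magnification.** Let $Z$ be the set of 1-Lipschitz functions $g:\mathbf R^k\to\mathbf R$ with $g(0)=0$, metrized by the norm $\|g\|:=\sup_x|g(x)|/(1+|x|^2)$. It is compact, and convergence in it is pointwise convergence. For $u\in\mathbf R^k$ and $r>0$ put

$$g_u(x):=g(u+x)-g(u),\qquad g^r(x):=r\,g(x/r).$$

Both operations are jointly continuous, and

$$(g_u)^r=(g^r)_{ru},\qquad\|g_u-g_{\bar u}\|\le2|u-\bar u|,\qquad\|g^r-\bar g^r\|\le r\|g-\bar g\|\quad(r\ge1).\tag{3.1}$$

The *orbit* of $g$ is the path $g^r$, $r\ge1$. For an open set $G\subseteq Z$, let $exit_G(g)$ be the first point of the orbit outside $G$. If there is no such point, let it be the symbol "none".

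For positively homogeneous $h\in Z$ we have $h^r=h$ and $(h_u)^r=h_{ru}$. The set $V(h):=\{w:h_w=h\}$ is then a subspace on which $h$ is linear. Let $Z_j$ consist of the positively homogeneous $h\in Z$ with $\operatorname{codim}V(h)\le j$.

The relation $w\in V(h)$ is closed. Hence each $Z_j$ is compact, and $V$ is continuous on $Z_j\setminus Z_{j-1}$. If $\hat h:=h'(p;\cdot)=\lim_{r\to\infty}h_{rp}$ exists, then

$$V(\hat h)\supseteq V(h)+\mathbf Rp,\qquad\hat h=h\ \text{ on }V(h)\cup\{p\}.\tag{3.2}$$

**Charts.** Fix $1\le j\le k$. To each $\chi\in Z_j\setminus Z_{j-1}$ we attach a *chart* with center $\chi$, made up of the following objects. Put

$$\theta:=dist(\chi,Z_{j-1}),\qquad\eta:=\theta/32,\qquad W:=V(\chi)^\perp.$$

Choose $0<\epsilon\le\theta/4$ so small that $\mathbf R^k=V(h)\oplus W$ for every $h$ in

$$N:=\{h\in Z_j:\|h-\chi\|\le\epsilon\}.$$

The map $(h,u)\mapsto h_u$ is injective on $N\times W$, because $(h_u)^r\to h$ as $r\downarrow0$ and $V(h)\cap W=\{0\}$. By Tietze's theorem there is a continuous map $U:Z\to\{u\in W:|u|\le2\eta\}$ such that

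$$U(h_u)=u\qquad(h\in N,\ u\in W,\ |u|\le2\eta).$$

Put

$$G:=\{g\in Z:\ \|g-\chi\|<\theta/2,\ |U(g)|<\eta\}.$$

This open set contains $N$ and lies at distance at least $\theta/2$ from $Z_{j-1}$. Fix also a probability measure $\nu$ on $N$ with full support.

The sets $G\cap\{\|g-\chi\|<\epsilon\}$, together with $Z\setminus Z_j$, form an open cover of $Z\setminus Z_{j-1}$. Take a locally finite partition of unity subordinate to this cover. Let $\phi_i$ be its nonzero members that belong to charts, extended by zero to $Z$. Then $\sum_i\phi_i\le1$, with equality on $Z_j\setminus Z_{j-1}$. By compactness, only finitely many of these charts have $\theta_i$ above a given positive number.

**A projection.** Given a chart, $h\in N$, $e,\bar e\in Z$ and $\sigma\ge0$, put

$$u:=U(e),\qquad\mu:=\sigma+\|e-h_u\|+\big||u|-\eta\big|.$$

Define $\bar u,\bar\mu$ from $\bar e$ in the same way. Let $P_h$ be the Euclidean projection onto the polyhedron of vectors $\zeta$ satisfying

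$$\langle\zeta,w\rangle=h(w)\ \ (w\in V(h)),\qquad\langle\zeta,u\rangle\ge h(u)-\sqrt\mu,\qquad\langle\zeta,\bar u\rangle\le h(\bar u)+\sqrt{\bar\mu}.\tag{3.3}$$

**Lemma 3.3** *The polyhedron is nonempty, and $|P_h\xi|\le|\xi|+2$. If $P_h\xi\ne\xi$, there are $\alpha,\beta\ge0$ and $w\in V(h)$ such that $z:=\alpha u-\beta\bar u+w$ is a unit vector and*

$$|P_h\xi-\xi|=h_{\beta\bar u}(z)-\langle\xi,z\rangle-\alpha\sqrt\mu-\beta\sqrt{\bar\mu}.\tag{3.4}$$

*Moreover, $P_h\xi$ is continuous in $(h,e,\bar e,\sigma,\xi)$, except possibly where $\mu=\bar\mu=0$ and $u=\bar u$.*

**Proof.** Whenever $z=\alpha u-\beta\bar u+w$ with $\alpha,\beta\ge0$ and $w\in V(h)$, we have

$$\alpha h(u)-\beta h(\bar u)+h(w)=h_{\beta\bar u}(z)\le|z|.\tag{3.5}$$

By Farkas' lemma, (3.3) therefore has a solution $\zeta_0$ even with the square roots deleted.

Formula (3.4) follows from (3.5) and the optimality conditions for the projection, with $z:=(P_h\xi-\xi)/|P_h\xi-\xi|$. It gives $|P_h0|\le1$, and the norm bound follows.

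For continuity it suffices to find a solution of (3.3) with both inequalities strict, since the equations define an affine subspace that varies continuously with $h$. If $\mu,\bar\mu>0$, use $\zeta_0$. Otherwise note that $\mu=0$ forces $|u|=\eta$, and likewise for $\bar\mu$. Add to $\zeta_0$ a small positive multiple of the vector in $V(h)^\perp$ whose orthogonal projection on $W$ is $u$, $-\bar u$ or $u-\bar u$, according as only $\mu$, only $\bar\mu$, or both vanish. □

**The construction.** Write $\rho(\delta):=\max\{1,\delta^{-1/2}\}$. We define vectors $\Phi_j(g,\bar g,\sigma)$ for $g,\bar g\in Z$ and $\sigma>0$ by induction on $j$. Let $\Phi_0$ be the vector of values of $g$ at the standard basis vectors. For $j\ge1$ put

$$\omega_i:=\min\{\phi_i(g),\phi_i(\bar g)\}\,(1-\sigma/\theta_i)_+,$$

$$\Phi_j(g,\bar g,\sigma):=\sum_i\omega_i\Psi_i+\Big(1-\sum_i\omega_i\Big)\Phi_{j-1}(g,\bar g,\sigma).$$

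Call chart $i$ *active* if $\omega_i>0$. For an active chart, $\Psi=\Psi_i$ is obtained in three steps.

1. Let $e:=exit_G(g)$ and $\bar e:=exit_G(\bar g)$, with "none" replaced by the center $\chi$.

2. Let
$$\delta:=\sigma+\min\{\|g-h\|+\|e-h_p\|+\|\bar e-h_p\|:\ h\in N,\ p\in W,\ |p|=\eta\}.$$
Put $\rho:=\rho(\delta)$ and $\xi:=\Phi_{j-1}(e^\rho,\bar e^\rho,\delta)$.

3. Let $\Psi$ be the average of $P_h\xi$ over $h\in N$, for the probability measure proportional to
$$(\sigma+dist(g,N)-\|g-h\|)_+\,d\nu(h).$$

Note that $\delta\ge\max\{\sigma,\|e-\bar e\|\}$. By Lemma 3.3, $|\Phi_j|\le\sqrt k+2j$.

**Lemma 3.4** *Assume the array $q$ in $Z$ depends only on $n$, the array $\bar q$ depends only on $m$, and $\sigma$ converges to a limit in $(0,\infty)$. Then $\Phi_j(q^{\rho(\sigma)},\bar q^{\rho(\sigma)},\sigma)$ converges.*

**Proof.** All three arguments converge, which settles $j=0$. Let $j\ge1$. Eventually only finitely many charts are involved, and their weights converge. A chart whose limiting weight is zero contributes nothing.

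For any other chart, put $r:=\rho(\lim\sigma)$. The limit of $q^r$ lies in $G$, so the orbit of $q$ between $r$ and $\rho(\sigma)$ eventually lies in $G$. Thus $e$ may be computed from $q^r$, and it eventually depends only on $n$. Likewise $\bar e$ eventually depends only on $m$.

Hence $\delta$ converges to a positive limit, and $\xi$ converges by induction. Step 3 is continuous for $\sigma>0$. □

When $\sigma\to0$ more information is required. We say that an array $(g,\bar g,\sigma)$ is *settled at* $h\in Z_k$ if the following hold.

(a) $g\to h$, $\bar g\to h$ and $\sigma\to0$.

(b) For each open set $O\ni h$, the array $exit_O(g)$ eventually depends only on $n$, and $exit_O(\bar g)$ eventually depends only on $m$.

(c) For most $n$, $\lim_m\sigma>0$ and the orbit of $\lim_m\bar g$ converges to $h$. The greatest distance of this orbit from $h$ tends to zero with $n$. The same statements hold for $g$, with $n$ and $m$ interchanged.

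**Lemma 3.5** *Assume $e$ depends only on $n$, $\bar e$ depends only on $m$, both converge to $q$, and the orbit of $q$ converges to $h$. Assume $\delta\ge\|e-\bar e\|$, $\delta\to0$, and the limits $\lim_m\delta$ and $\lim_n\delta$ are positive for most values of the remaining index. Then $(e^\rho,\bar e^\rho,\delta)$ is settled at $h$, where $\rho:=\rho(\delta)$.*

**Proof.** For most $n$, the limit $\lim_m\rho$ is finite. So (3.1) gives $\sup_{1\le r\le\rho}\|\bar e^r-q^r\|\to0$ in order 1. Eventually $\|e^r-\bar e^r\|\le\sqrt\delta$ for $1\le r\le\rho$, so the same holds with $e$ in place of $\bar e$. By symmetry both statements hold in order 2. Since $\rho\to\infty$, we obtain (a).

Given $O$, these statements provide a constant $R$ such that eventually $e^r\in O$ for $R\le r\le\rho$. Then $exit_O(e^\rho)=exit_O(e^R)$, which depends only on $n$. The same applies to $\bar e$, proving (b).

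Finally, $\lim_m\bar e^\rho=q^{\lim_m\rho}$, and symmetrically for $e$. This gives (c). □

Let $z\notin V(h)$. We say that $g$ *departs from $h$ along $z$* in a given order if there is an array $\lambda$ such that, in that order,

$$\lambda\to\infty,\qquad\sup_{1\le r\le C\lambda}\|g^r-h_{rz/\lambda}\|\to0\quad\text{for every constant }C>0.$$

**Lemma 3.6** *Assume $h\in Z_j$ is lexicographically smooth and $(g,\bar g,\sigma)$ is settled at $h$. Then $\Phi_j(g,\bar g,\sigma)$ converges, and its limit $\zeta$ satisfies:*

(i) $\langle\zeta,w\rangle=h(w)$ *for all* $w\in V(h)$;

(ii) $\langle\zeta,z\rangle\ge h(z)$ *if $g$ departs from $h$ along $z$ in order 1;*

(iii) $\langle\zeta,z\rangle\le h(z)$ *if $\bar g$ departs from $h$ along $z$ in order 2.*

**Proof.** If $j=0$ then $h$ is linear and $\zeta$ is its gradient. Assume $j\ge1$ and that the lemma holds for $j-1$.

We write $\tilde h$ for the variable of integration in step 3. Arguments given in order 1 apply in order 2 after interchanging barred and unbarred objects and using (iii) in place of (ii).

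We will twice reach the following situation in order 1. There is a vector $p$ with

$$u,\bar u\to p,\qquad\eta\to|p|,\qquad\delta\to0,\qquad\sup_{1\le r\le1/\sigma}\|\bar e^r-h_{rp}\|\to0,\tag{3.6}$$

and $(e^\rho,\bar e^\rho,\delta)$ eventually agrees with an array settled at $\hat h:=h'(p;\cdot)\in Z_{j-1}$. In both instances we claim that

$$\Psi-\xi\to0.\tag{3.7}$$

The claim is proved at the end.

*Case I: $h\in Z_{j-1}$.* By induction, $\Phi_{j-1}(g,\bar g,\sigma)$ has a limit $\zeta$ with the required properties. We show that $\Phi_j$ has the same limit. Work in order 1. We may assume that eventually some chart is active. At each such pair $(n,m)$, select the active chart whose $\Psi$ is farthest from $\zeta$.

Since $g\in G$, we have $\theta\le2\|g-h\|\to0$. Thus $G$ shrinks to $h$, and $u,\bar u,\eta,\delta\to0$.

Fix $n$ as in (c), and put $\sigma_n:=\lim_m\sigma>0$. Since $\theta>\sigma$, the set $G$ lies at distance more than $\sigma_n/4$ from $h$ for most $m$. But the orbit of $\lim_m\bar g$ converges to $h$. Hence, for most $m$, the orbit of $\bar g$ leaves $G$ at a magnification bounded independently of $m$. So $\lim_m\bar e$ and $\lim_m\bar e^\rho$ lie on the orbit of $\lim_m\bar g$. Now (c) gives (3.6) with $p=0$.

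Eventually $\rho\le1/\sigma$, and $\|e^r-\bar e^r\|\le\sqrt\delta$ for $1\le r\le\rho$. Hence, for any open $O\ni h$, we eventually have

$$exit_O(e^\rho)=exit_O(g),\qquad exit_O(\bar e^\rho)=exit_O(\bar g).$$

Indeed, the stretches of orbit that have been skipped lie in $O$. If $g$ never leaves $G$, then $e^\rho=\chi$ and both sides of the first equation are "none".

Form the array that equals $(e^\rho,\bar e^\rho,\delta)$ at the pairs with $m>n$ where a chart was selected, and equals $(g,\bar g,\sigma)$ elsewhere. By the last two paragraphs it is settled at $h$, so $\Phi_{j-1}$ converges on it. In order 2 the limit is $\zeta$. Therefore $\xi\to\zeta$ in order 1, and (3.7) gives $\Psi\to\zeta$.

*Case II: $h\notin Z_{j-1}$.* By local finiteness, only finitely many charts are eventually involved. Their weights converge to the numbers $\phi_i(h)$, which sum to one. So it suffices to prove the assertions for the vector $\Psi$ of a single chart with $\phi_i(h)>0$.

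For such a chart, $h\in N\subset G$. By (b), $e$ eventually depends only on $n$ and $\bar e$ only on $m$. Hence $e$, $\bar e$ and $\delta$ converge. Also $\tilde h\to h$ uniformly on the support of the average.

Suppose $\lim\delta>0$. Then $\xi$ converges by Lemma 3.4. The limiting data are not in the exceptional set of Lemma 3.3, since that would give $\lim\delta=0$. Hence $\Psi$ converges.

Suppose $\lim\delta=0$. Then $e,\bar e\to h_p$ for some $p\in W$ with $|p|=\eta$. By (3.2), $\hat h\in Z_{j-1}$. By Lemma 3.5, $(e^\rho,\bar e^\rho,\delta)$ is settled at $\hat h$, so $\xi$ converges by induction. Condition (3.6) follows from (3.1), because $\lim_m\sigma>0$ for most $n$ and $\lim_m\bar e=h_p$. So $\Psi$ converges by (3.7) and its counterpart in order 2.

Property (i) follows from (3.3) and the continuity of $V$ on $N$.

For (ii), write $z=z_W+w$ with $0\ne z_W\in W$ and $w\in V(h)$. In order 1, the orbit of $g$ is uniformly close to $h_{rz_W/\lambda}$ for $1\le r\le2\eta\lambda/|z_W|$. These functions lie within $3\theta/8$ of $\chi$, and $U$ maps them to $rz_W/\lambda$. Hence $e\to h_x$, where $x:=\eta z_W/|z_W|$.

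Thus $u\to x$ and $\mu\to0$, and (3.3) yields $\langle\lim\Psi,x\rangle\ge h(x)$. Together with (i), this is (ii). Property (iii) is symmetric.

*Proof of (3.7).* All limits are in order 1. Put $\zeta:=\lim\xi$. By induction, $\zeta$ satisfies (i) and (ii) with $\hat h$ and $e^\rho$ in place of $h$ and $g$.

If (3.7) fails, we can choose $\tilde h$ in the support of the average so that $|P_{\tilde h}\xi-\xi|$ has a positive limit. In both cases $\tilde h\to h$, so (3.6) gives $\mu,\bar\mu\to0$. Take $\alpha,\beta,w,z$ from Lemma 3.3, and put $z_0:=\lim z$. By (3.4), the arrays $\alpha\sqrt\mu$ and $\beta\sqrt{\bar\mu}$ are bounded, and so

$$\alpha\mu\to0,\qquad\beta\bar\mu\to0,\qquad\lim\tilde h_{\beta\bar u}(z)>\langle\zeta,z_0\rangle.\tag{3.8}$$

If $p\ne0$, the chart is fixed. Then $\alpha u-\beta\bar u$ is bounded, being the component of $z$ in $W$ along $V(\tilde h)$. Suppose $\beta$ has a finite limit. Then so do $\alpha$ and $w$. By (3.2) and (3.5), $z_0\in V(\hat h)$ and $\tilde h_{\beta\bar u}(z)\to\hat h(z_0)$. So (3.8) contradicts (i).

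We may therefore assume that either $p=0$, or else $\beta\to\infty$ and $\alpha/\beta\to1$. For every constant $C$,

$$\sup_{0\le r\le C\beta}\|\tilde h_{r\bar u}-h_{rp}\|\to0,\qquad\sup_{1\le r\le C\alpha}\|e^r-\tilde h_{ru}\|\to0.\tag{3.9}$$

The second limit follows from (3.1) and (3.8). In the first, the range $r\le1$ is covered by continuity. For $r\ge1$, use $\|\tilde h_{r\bar u}-\bar e^r\|\le r\bar\mu$ and then (3.6), which applies because $\beta\sigma\le\beta\bar\mu\to0$.

In particular $\tilde h_{\beta\bar u}\to\hat h$, so

$$\hat h(z_0)>\langle\zeta,z_0\rangle.\tag{3.10}$$

By (i), $z_0\notin V(\hat h)$.

Since $w\in V(\tilde h)$, we have

$$\tilde h_{\tau\alpha u}=(\tilde h_{\tau\beta\bar u})_{\tau z}\qquad(\tau\ge0).\tag{3.11}$$

When $p=0$, this shows that $\tilde h_{\alpha u}\to h_{z_0}\ne h$ although $u\to0$. So $\alpha\to\infty$ in that case too. Combining (3.9) and (3.11), we find that for every array $r_0\to\infty$ and every $C$,

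$$\sup_{r_0\le r\le C\alpha}\|e^r-\hat h_{rz_0/\alpha}\|\to0.\tag{3.12}$$

Suppose that eventually $\rho\ge\tau\alpha$ for some constant $\tau>0$. Then $\|e^{\tau\alpha}-\bar e^{\tau\alpha}\|\le\sqrt\delta$, and (3.6) gives $e^{\tau\alpha}\to\hat h$. But (3.12) gives the different limit $\hat h_{\tau z_0}$. Hence $\lambda:=\alpha/\rho\to\infty$.

Now (3.12) with $r_0=\rho$ says that $e^\rho$ departs from $\hat h$ along $z_0$. So (3.10) contradicts (ii). □

**Proof of Proposition 3.2.** The function $f$ is Lipschitz on a compact neighborhood of $T$. After scaling, and extending from that neighborhood, we may assume it is 1-Lipschitz on $\mathbf R^k$. Then $f_t\in Z$ for every $t$.

For distinct $t,s\in T$ put $\delta:=2|t-s|$, $\rho:=\rho(\delta)$, and

$$K_0(t,s):=\Phi_k\big((f_t)^\rho,(f_s)^\rho,\delta\big),\qquad\Delta(t,s):=\frac{f(t)-f(s)-\langle K_0(t,s),t-s\rangle}{|t-s|},$$

$$K(t,s):=K_0(t,s)+\Delta(t,s)_+\,\frac{t-s}{|t-s|}.$$

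Put $K(t,t):=0$. Then $K$ is bounded and satisfies (2.1). It remains to verify (F).

Let $t_n\to a$ and $s_m\to\bar a$. If $a\ne\bar a$, then $K_0$ converges by Lemma 3.4, and hence so does $K$. If either sequence is constant for most indices, then $K(t_n,s_m)$ eventually depends on only one index, and again converges.

There remains the case $a=\bar a$ with $t_n\ne a$ and $s_m\ne a$. Put

$$h:=f'(a;\cdot),\qquad z:=\lim_n\frac{t_n-a}{|t_n-a|},\qquad\bar z:=\lim_m\frac{s_m-a}{|s_m-a|}.$$

By Lemma 3.5 with $q=f_a$, the argument of $\Phi_k$ is settled at $h$. So $K_0$ has a limit $\zeta$ as in Lemma 3.6.

By (3.1),

$$(f_{t_n})^{\rho r}=\big((f_a)^{\rho r}\big)_{\rho r(t_n-a)}.$$

So, unless $z\in V(h)$, the array $(f_{t_n})^\rho$ departs from $h$ along $z$ in order 1, with $\lambda=1/(\rho|t_n-a|)$. In either event, $\langle\zeta,z\rangle\ge h(z)$. Symmetrically, $\langle\zeta,\bar z\rangle\le h(\bar z)$.

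The limits of $\Delta$ in the two orders are $h(z)-\langle\zeta,z\rangle$ and $\langle\zeta,\bar z\rangle-h(\bar z)$. Neither is positive, so $K\to\zeta$. □

## 4 Hilbert Spaces

In Hilbert space the existence of a kernel is a semidefinite feasibility problem, and (1.1) is the condition dual to it. The argument is a one-sided version of the description of operator Lipschitz functions by Schur multipliers [1].

**Proposition 4.1** *A function $f$ has a kernel on $T$ that factors through a Hilbert space if and only if (1.1) holds for some $C$.*

**Proof.** Write $F$ and $D_1,\dots,D_k$ for the matrices on the left and right of (1.1).

Assume such a kernel exists. Since $M$ is nonnegative, (2.1) gives $P\le F\le Q$ entrywise, where

$$P_{ij}:=\sum_lK_l(t^j,t^i)(D_l)_{ij},\qquad Q_{ij}:=\sum_lK_l(t^i,t^j)(D_l)_{ij}.$$

By Schur's inequality, multiplying a matrix entrywise by inner products $\langle a_i,a_j'\rangle$ increases its norm by a factor of at most $\max_i\|a_i\|\max_j\|a_j'\|$. So $\|P\|$ and $\|Q\|$ are at most a fixed multiple of $\max_l\|D_l\|$. The spectral norm is monotone on nonnegative matrices, so $\|F-P\|\le\|Q-P\|$. This proves (1.1).

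Conversely, assume (1.1) and fix $t^1,\dots,t^n\in T$. Let $\mathcal S$ be the compact convex set of upper right $n\times n$ blocks of positive semidefinite $2n\times2n$ matrices whose diagonal entries are at most $1$. For any matrix $H$, semidefinite duality gives

$$\gamma(H):=\max_{S\in\mathcal S}\sum_{i,j}H_{ij}S_{ij}=\inf\Big\{\tfrac12(|\alpha|^2+|\beta|^2):\ \alpha,\beta\in(0,\infty)^n,\ \Big\|\Big(\frac{H_{ij}}{\alpha_i\beta_j}\Big)\Big\|\le1\Big\}.$$

Suppose no matrices $K_1,\dots,K_k\in C\mathcal S$ satisfy (2.1) at the chosen points. By separation there is a nonnegative matrix $\Lambda$ with

$$\sum_{i,j}\Lambda_{ij}(f(t^i)-f(t^j))>C\sum_l\gamma(H_l),\qquad(H_l)_{ij}:=\Lambda_{ij}(t^i_l-t^j_l).\tag{4.1}$$

Take nearly optimal vectors $\alpha^{(l)},\beta^{(l)}$ for each $H_l$. Put

$$\alpha_i^2:=\sum_l(\alpha_i^{(l)})^2,\qquad\beta_j^2:=\sum_l(\beta_j^{(l)})^2,\qquad M_{ij}:=\frac{\Lambda_{ij}}{\alpha_i\beta_j}.$$

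For this $M$, every $\|D_l\|$ is at most $1$. The left side of (4.1) is therefore

$$\alpha^{\mathsf T}F\beta\le C|\alpha||\beta|\le\frac C2\sum_l\big(|\alpha^{(l)}|^2+|\beta^{(l)}|^2\big).$$

This contradicts (4.1).

Thus the inequalities (2.1) can be met on each finite subset of $T$. By Tychonoff's theorem, there are $k$ positive semidefinite functions on $(T\sqcup T)^2$, with diagonals at most $C$, whose off-diagonal blocks satisfy (2.1) on all of $T$. Each is the Gram function of a bounded family in a Hilbert space. The resulting kernel factors through the direct sum of these $k$ spaces. □

## 5 Proof of Theorem 1.1

The theorem is now a matter of combining the propositions.

Suppose $f$ is represented on each compact subset of $\Omega$ with $X$ reflexive. Apply Proposition 2.1 on closed balls, and Proposition 3.1 on their interiors. This shows that $f$ is lexicographically smooth. The converse follows from Propositions 3.2 and 2.2, which proves (1).

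For (2), combine Propositions 2.1, 2.2 and 4.1. The space $X\times\mathbf R$ is a Hilbert space when $X$ is, and the spaces of Proposition 2.2 are Hilbert spaces when $E$ is.

For (3), let $L$ be a Lipschitz constant for $f$ on $T$. Then $K(t,s):=L(t-s)/|t-s|$, with $K(t,t):=0$, is a kernel. It factors through $\ell_1(T)$: take $v_t$ to be the unit vectors and $B_sv:=\sum_tv(t)K(t,s)$. Apply Proposition 2.2.

The last sentence of the theorem follows from the form of the family in Proposition 2.2. □

## 6 Examples

The examples below separate the classes appearing in Theorem 1.1. The first also shows that Lipschitz continuity and directional differentiability together do not suffice in (1).

**Lemma 6.1** *The function*

$$f(t_1,t_2):=t_2\sin\Big(\frac12\log\frac{t_1^4+t_2^2}{t_1^2+t_2^2}\Big),\qquad f(0,0):=0,$$

*is locally Lipschitz and has directional derivatives everywhere. No family with $X$ reflexive represents it on a neighborhood of the origin.*

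**Proof.** Away from the origin $f$ is smooth, and its gradient is bounded on bounded sets. At the origin, $f'(0;z)=z_2\sin\log(|z_2|/|z|)$, with value zero when $z_2=0$. This function has no derivative at $(1,0)$ in the direction $(0,1)$. Apply Theorem 1.1(1). □

**Lemma 6.2** *Let $\varphi(x):=\cos(\pi x)/\sqrt{\log(2+x)}$. Define $f(t):=t\,\varphi(\log(1/t))$ for $0<t<1$, and $f(t):=0$ for $t\le0$. On $[0,1/2]$, the function $f$ is represented by a family with $X$ reflexive, but by none with $X$ a Hilbert space.*

**Proof.** Both $\varphi$ and $\varphi'$ vanish at infinity. So $f$ is continuously differentiable, and hence lexicographically smooth.

Take the points $t^i:=e^{-i}$ for $1\le i\le n$. Let $M$ have zero diagonal and off-diagonal entries $1/(|i-j|\,|t^i-t^j|)$. The matrix on the right of (1.1) has off-diagonal entries $1/(j-i)$. Its norm is at most $\pi$, by Hilbert's inequality. The matrix on the left has off-diagonal entries

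$$F_{ij}=\frac{\varphi(\min\{i,j\})}{j-i}+O(e^{-|i-j|}).$$

Consider $\sum_{i,j}(-1)^iF_{ij}$, which is at most $n\|F\|$. The error terms contribute $O(n)$. So do the terms with $i>j$, since they alternate in $i$. The terms with $i<j$ contribute

$$\sum_{i<j}\frac{|\varphi(i)|}{j-i}\ge c\,n\sqrt{\log n}$$

for an absolute constant $c>0$. So $\|F\|$ is unbounded and (1.1) fails. □

Finally, $t^2\sin(1/t)$ is operator Lipschitz ([1], §1.1), so it satisfies (1.1) for every real matrix $M$. Thus in Hilbert space the optimal value can be differentiable everywhere without being continuously differentiable.

The function $|t|$ is not operator Lipschitz [1]. But it has the kernel $K(t,s)=\operatorname{sign}t$, which factors through $\mathbf R$. The sign restriction in Theorem 1.1(2) therefore cannot be removed.
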